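\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\uw}{\mathrm{uw}}
\newcommand{\ow}{\mathrm{ow}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\os}{\mathrm{OS}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal sampling for unweighted estimation under measurement constraints: sharp efficiency bounds and the approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing the inverse probability weights from a response-free optimal subsample improves efficiency when the sampling fraction vanishes. However, the usual probabilities are optimal for the weighted estimator. We ask which probabilities the unweighted estimator should use, and how efficient it can be made, under sampling with replacement at a positive sampling fraction. For some designs, no choice makes it as efficient as the weighted estimator. Capping the expected number of draws of each point at three keeps its asymptotic variance within a factor $4/3$ of the weighted one in the Loewner ordering. Another explicit rule keeps it within $25/16$ of the information bound. Both constants are sharp, and we find the best constants at every sampling fraction. We also find the exact threshold for approximating the A-optimal variance of the unweighted estimator: every larger factor is achieved in polynomial time, and every smaller factor is NP-hard. The threshold equals the worst-case statistical cost of forgoing weights.

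\medskip
{\it keywords}: Generalized Linear Models; Hardness of Approximation; Optimal Subsampling

{\it MSC2020}: Primary 62D05; secondary 62K05, 62J12, 68Q17
\end{abstract}

\section{INTRODUCTION}

In many studies, covariates are recorded for $n$ units while the budget allows only $r$ responses to be measured. For generalized linear models (GLMs), Zhang, Ning and Ruppert (2021) proposed optimal sampling under measurement constraints (OSUMC). It draws units with replacement, using the probabilities that minimize the variance of an inverse probability weighted estimator. Wang, Wang and Xiong (2022) kept these probabilities and dropped the weights. They showed that this decreases the variance component due to subsampling and increases the component due to the full data. The unweighted estimator therefore wins when $r/n\to0$. When $r/n\to\rho>0$ the comparison is undecided, and it is made with probabilities tuned for the competitor.

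In this paper, we ask what the unweighted estimator can achieve when the probabilities are chosen for it. One might expect that it then always beats the weighted estimator. This is false, but its loss is bounded by constants that do not depend on the dimension, the model or the covariate distribution. We obtain three results.
\begin{enumerate}
\item Relative to the weighted OSUMC estimator, the worst-case variance ratio is exactly
\[
C_{\rw}(\rho)=1+\frac{2}{3+\rho+\sqrt{(1+\rho)(9+\rho)}}<\frac43 .
\]
If the OSUMC probabilities are left unchanged, the ratio is unbounded.
\item Relative to the best combination of probabilities and weights, and relative to the best information bound under sampling with replacement, the worst-case ratios are exactly
\[
C_{\ow}(\rho)=\left\{1+\frac{1-(1+\rho)^{-1/2}}{2\rho}\right\}^2
\quad\text{and}\quad
C_{\eff}(\rho)=\left\{1+\frac{1-e^{-\rho/2}}{2\rho}\right\}^2 .
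\]
Both are below $25/16$ and tend to it as $\rho\to0$.
\item The A-optimal variance of the unweighted estimator can be approximated in polynomial time within any factor above $C_{\ow}(\rho)$. Any factor below $C_{\ow}(\rho)$ is NP-hard.
\end{enumerate}

Unweighted subsample estimators have been studied in several settings. For linear regression, see Ma, Mahoney and Yu (2015) and Zhu et al.\ (2015). Wang (2019) gave a bias-corrected version for the logistic regression subsamples of Wang, Zhu and Ma (2018). Wang, Zou and Wang (2022) optimized the weighted estimator at a positive sampling fraction. Their Poisson sampling probabilities are truncated at $r\pi_i=1$, so truncation itself is a familiar device. When no unit can be repeated, optimizing the unweighted estimator is a convex problem in bounded design measures; see Pronzato and Wang (2021) and Yang et al.\ (2026). In that setting, Kolossov, Montanari and Tandon (2023) showed that inverse probability weighting can lose an unbounded factor. Repeated draws add a nonconvex term to the variance, similar to the bias term in robust design (Huber, 1975). Bloomfield and Watson (1975) bounded the inefficiency of least squares for a fixed design, whereas we optimize the design separately for each estimator. The hardness of exact A-optimal design (Nikolov, Singh and Tantipongpipat, 2022) comes from integrality, whereas our variables are continuous. Our worst-case formulation is analogous to the price of anarchy in routing (Roughgarden and Tardos, 2002) and to continuous network design (Marcotte, 1986). To our knowledge, neither the constants above nor the complexity of optimizing the unweighted estimator was known.

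Section~\ref{sec:setup} introduces the model and the variance matrices to be compared. Section~\ref{sec:theory} contains the algorithm and the main theorems. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes. All proofs are in the Supplemental Material.

\section{BACKGROUND AND MODEL SETUP}\label{sec:setup}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb{R}^p$ has first coordinate one and
\[
f(y\mid x,\beta_0)\propto\exp\{yx^T\beta_0-b(x^T\beta_0)\}.
\]
Write $v=\sqrt{b''(X^T\beta_0)}\,X$. For a function $g$ of $X$, put
\[
\Phi[g]=\E(g\,vv^T),\qquad \Phi=\Phi[1].
\]
We assume throughout that $\Phi$ is finite and positive-definite. Matrix inequalities are in the Loewner ordering. By a linear model we mean $b(t)=t^2/2$, so that $v=X$.

We draw $r$ units with replacement, with probabilities $\pi_i$ that do not involve the responses, and we let $r/n\to\rho\in(0,1)$. Unit $i$ is drawn $N_i$ times, and every draw returns the same $Y_i$. The unweighted estimator is
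\begin{equation}\label{eq:uw}
\hat\beta_{\uw}=\arg\max_\beta\sum_{i=1}^nN_i\{Y_iX_i^T\beta-b(X_i^T\beta)\}.
\end{equation}
The weighted estimator uses $N_i/\pi_i$ in place of $N_i$.

We describe the probabilities by the expected counts $r\pi_i\approx\lambda(X_i)$, and call a function $\lambda>0$ with $\E\lambda=\rho$ an \emph{intensity}. The asymptotic variances of $\sqrt n(\hat\beta-\beta_0)$ for the two estimators are
\begin{equation}\label{eq:V}
V_{\uw}(\lambda)=\Phi[\lambda]^{-1}\Phi[\lambda+\lambda^2]\Phi[\lambda]^{-1},
\qquad
V_{\rw}(\lambda)=\Phi^{-1}\Phi[1+1/\lambda]\Phi^{-1}.
\end{equation}
We write these matrices only when the expectations in them are finite.

For a nonsingular matrix $L$, let $h=\|L\Phi^{-1}v\|$ and $m=\E h$. By the Cauchy--Schwarz inequality, the OSUMC intensity $\lambda^{\os}=\rho h/m$ minimizes $\tr(LV_{\rw}L^T)$. The case $L=I$ is A-optimality. With $\Gamma=\Phi[h]$, $\Omega=\Phi[h^2]$ and $\Lambda=\Phi[1/h]$, we have
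\[
\rho V_{\uw}(\lambda^{\os})=m\Gamma^{-1}+\rho\Gamma^{-1}\Omega\Gamma^{-1},
\qquad
\rho V_{\rw}(\lambda^{\os})=m\Phi^{-1}\Lambda\Phi^{-1}+\rho\Phi^{-1}.
\]
These are the two matrices compared by Wang, Wang and Xiong (2022).

We also use two stronger benchmarks. First, general estimation weights $u(X)>0$ give the variance $\Phi[u\lambda]^{-1}\Phi[u^2(\lambda+\lambda^2)]\Phi[u\lambda]^{-1}$. By the matrix Cauchy--Schwarz inequality, the optimal weights are $u=1/(1+\lambda)$, with variance
\[
V_{\ow}(\lambda)=\Phi[\lambda/(1+\lambda)]^{-1}.
\]
Second, the likelihood involves only the distinct selected units, and a unit is selected with limiting probability $1-e^{-\lambda}$. The inverse Fisher information is therefore
\[
V_{\eff}(\lambda)=\Phi[1-e^{-\lambda}]^{-1};
\]
see Chiba and Morikawa (2026) for efficiency theory under such designs. This is the variance of the maximum likelihood estimator computed after discarding repeats. We have $V_{\eff}\le V_{\ow}$, and $V_{\ow}$ is below both matrices in \eqref{eq:V}.

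\begin{remark}\label{rm:wlog}
Our lower bounds use designs with finite support, and for these the restriction to intensities loses nothing. If units with equal covariates have unequal expected counts, averaging the counts preserves $\Phi[\lambda]$ and decreases $\Phi[\lambda^2]$. Zero probabilities with $\Phi[\lambda]$ nonsingular are covered by continuity. An unused budget does not help, since $V_{\uw}(t\lambda)\le V_{\uw}(\lambda)$ for $t\ge1$.
\end{remark}

\section{SATURATED SAMPLING AND EFFICIENCY THEORY}\label{sec:theory}

In \eqref{eq:uw}, a unit that is drawn many times receives a large weight but supplies only one response. We therefore limit the expected counts. We first present the resulting algorithm and its limiting distribution, and then turn to the sharp bounds.

\subsection{Notation and main algorithm}

Let $\kappa_\rho=\{3+\rho+\sqrt{(1+\rho)(9+\rho)}\}/2$ be the positive root of
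\begin{equation}\label{eq:kappa}
(\kappa+1)(\kappa-\rho)=4\kappa .
\end{equation}
Then $3<\kappa_\rho<2+\sqrt5$ and $C_{\rw}(\rho)=1+1/\kappa_\rho$. Algorithm~\ref{alg} uses one of the functions
\[
\varphi_{\rm cap}(t)=\min(t,3),\qquad \varphi_\rho(t)=\frac{\kappa_\rho t}{1+t}.
\]

\begin{algorithm}[H]
\caption{Unweighted estimation with saturated probabilities}\label{alg}
\begin{algorithmic}[1]
\STATE Obtain $\hat\beta_{\rm p}$ and $\hat\Phi_{\rm p}$ from a pilot sample that is set aside. For the remaining $n$ units, compute $\hat h_i=\sqrt{b''(X_i^T\hat\beta_{\rm p})}\,\|L\hat\Phi_{\rm p}^{-1}X_i\|$.
\STATE For $\varphi=\varphi_{\rm cap}$ or $\varphi_\rho$, find $\hat\tau>0$ with $\sum_{i}\varphi(\hat h_i/\hat\tau)=r$, and set $\pi_i=\varphi(\hat h_i/\hat\tau)/r$.
\STATE Draw $r$ units with replacement, measure their responses, and compute \eqref{eq:uw}.
\end{algorithmic}
\end{algorithm}

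\begin{remark}
The only computation added to OSUMC is one monotone scalar equation. If no OSUMC probability exceeds $3/r$, then $\varphi_{\rm cap}$ leaves all the probabilities unchanged.
\end{remark}

\subsection{Asymptotic normality}

We use the following regularity conditions.

\begin{assumption}\label{A1}
The function $b''$ is positive and continuous, and for some $\delta>0$, $\E\{\sup_{\|\beta-\beta_0\|\le\delta}b''(X^T\beta)\|X\|^2\}<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
The pilot estimates are independent of the $n$ data points and are consistent for $\beta_0$ and $\Phi$.
\end{assumption}

For linear and logistic regression, Assumption~\ref{A1} holds whenever $\E\|X\|^2<\infty$. Higher moments are not needed because the expected counts are bounded.

\begin{theorem}\label{th:clt}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Let the $\pi_i$ be functions of the covariates and the pilot estimates, with $r\pi_i$ bounded by a constant and
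\begin{equation}\label{eq:L1}
\frac1n\sum_{i=1}^n|r\pi_i-\mu(X_i)|\xrightarrow{p}0
\end{equation}
for a bounded intensity $\mu$. Then $\sqrt n(\hat\beta_{\uw}-\beta_0)\xrightarrow{d}N\{0,V_{\uw}(\mu)\}$. The probabilities in Algorithm~\ref{alg} satisfy these conditions with $\mu=\varphi(h/\tau)$, where $\tau$ solves $\E\mu=\rho$.
\end{theorem}

\subsection{Efficiency relative to the weighted estimator}

The comparison rests on the following family of inequalities.

\begin{lemma}\label{lm:w}
If an intensity satisfies $\mu\le\kappa$ for a constant $\kappa$, then
\[
V_{\uw}(\mu)\le\left(1+\frac1\kappa\right)\Phi^{-1}
+\frac{(\kappa+1)^2}{4\kappa^2}\,\Phi^{-1}\Phi[\kappa/\mu-1]\Phi^{-1}.
\]
\end{lemma}

For $\kappa=1$, the right side is $V_{\rw}(\mu)$. Thus the dominance found by Wang, Wang and Xiong (2022) persists at a positive sampling fraction if no unit is expected to be drawn more than once. The next theorem covers all other cases.

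\begin{theorem}\label{th:w}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\lambda$ be any intensity, and let $\mu=\varphi(\lambda/\tau)$ with $\E\mu=\rho$. Then
\[
V_{\uw}(\mu)\le\tfrac43V_{\rw}(\lambda)\ \text{ if }\varphi=\varphi_{\rm cap},
\qquad
V_{\uw}(\mu)\le C_{\rw}(\rho)V_{\rw}(\lambda)\ \text{ if }\varphi=\varphi_\rho .
\]
\item[(b)] Let $L=I$. With suprema taken over all models and covariate distributions,
\[
\sup\frac{\inf_\mu\tr V_{\uw}(\mu)}{\tr V_{\rw}(\lambda^{\os})}=C_{\rw}(\rho),
\qquad
\sup\frac{\tr V_{\uw}(\lambda^{\os})}{\tr V_{\rw}(\lambda^{\os})}=\infty .
\]
Both suprema are approached by linear models with $p=3$ and four support points.
\end{enumerate}
\end{theorem}

Taking $\lambda=\lambda^{\os}$ in (a) gives the guarantee for Algorithm~\ref{alg}. The infimum in (b) is over all intensities. Hence no rule improves on the worst case of $\varphi_\rho$, even with unlimited computation. Since $C_{\rw}(\rho)\to4/3$ as $\rho\to0$, a small sampling fraction does not by itself ensure dominance over all designs.

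\subsection{Efficiency relative to optimal weights and the information bound}

Let $s_{\ow}(t)=(1+t)^{-1/2}$ and $s_{\eff}(t)=e^{-t/2}$. For $\bullet\in\{\ow,\eff\}$, we then have
\[
V_\bullet(\lambda)=\Phi[1-s_\bullet(\lambda)^2]^{-1},
\qquad
C_\bullet(\rho)=\left\{1+\frac{1-s_\bullet(\rho)}{2\rho}\right\}^2 .
\]
The precision of the unweighted estimator has a lower bound of the same form.

\begin{lemma}\label{lm:eff}
For every intensity $\mu$ and every $K>0$,
\[
V_{\uw}(\mu)^{-1}\ge\left(1+\frac1{2K}\right)^{-2}\Phi[1-(1-\mu/K)^2].
\]
\end{lemma}

\begin{theorem}\label{th:eff}
Fix $\rho\in(0,1)$ and $\bullet\in\{\ow,\eff\}$.
\begin{enumerate}
\item[(a)] Let $\lambda$ be any intensity, and let $\mu$ be the intensity proportional to $1-s_\bullet(\lambda)$. Then
\[
V_{\uw}(\mu)\le C_\bullet(\rho)V_\bullet(\lambda)\le\tfrac{25}{16}V_\bullet(\lambda).
\]
\item[(b)] With the supremum taken over all models and covariate distributions,
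\[
\sup\frac{\inf_\mu\tr V_{\uw}(\mu)}{\inf_\lambda\tr V_\bullet(\lambda)}=C_\bullet(\rho).
\]
It is approached by linear models with $p=3$ and four support points.
\end{enumerate}
\end{theorem}

Suppose, for example, that a competitor samples with probabilities $\pi_i$ and uses a fully efficient estimator. If we sample with probabilities proportional to $1-e^{-r\pi_i/2}$ and use \eqref{eq:uw}, our asymptotic standard error is at most $25\%$ larger for every linear combination of the coefficients.

\subsection{Computing the optimal probabilities}

We finally consider optimizing the probabilities for a given data set. Fix a rational $\rho\in(0,1)$. The input is a list of rational vectors $X_1,\dots,X_n$ that have first coordinate one and span $\mathbb{R}^p$, where $p$ is part of the input. The task is to choose $\lambda_i=\rho n\pi_i$ to minimize $\tr V_{\uw}(\lambda)$ in the linear model, with $\E$ denoting the empirical average. A \emph{$C$-approximation} is a choice whose value is at most $C$ times the infimum.

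The corresponding task for $V_{\rw}$ has a closed-form solution. If the term $\Phi[\lambda^2]$ is ignored, as it is when $\rho=0$, the task for $V_{\uw}$ is a classical convex program. Keeping this term changes its complexity.

\begin{theorem}\label{th:hard}
Fix a rational $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $C>C_{\ow}(\rho)$, a $C$-approximation can be computed in polynomial time.
\item[(b)] For every $1<C<C_{\ow}(\rho)$, computing a $C$-approximation is NP-hard.
\end{enumerate}
\end{theorem}

The algorithm in (a) minimizes the convex function $\tr V_{\ow}(\lambda)$ and then takes $\pi_i\propto1-(1+\lambda_i)^{-1/2}$. For (b), we build data sets from systems of linear equations. If a system is nearly solvable, sampling only its satisfied equations lets the unweighted estimator reproduce the optimally weighted one. If it is far from solvable, the estimator pays the full factor in Theorem~\ref{th:eff}. Guruswami and Raghavendra (2009) proved that distinguishing such systems is NP-hard.

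\section{NUMERICAL RESULTS}\label{sec:num}

The numbers in this section are evaluations of exact formulas; no simulation is involved. Table~\ref{tb:c} lists the sharp constants.

\begin{table}[H]\centering
\caption{Worst-case variance ratios of the optimized unweighted estimator}\label{tb:c}
\begin{tabular}{lccccc}\hline
$\rho$&$\to0$&0.01&0.1&0.5&$\to1$\\\hline
$C_{\rw}$&$4/3$&1.332&1.319&1.275&1.236\\
$C_{\ow}$&$25/16$&1.558&1.520&1.401&1.314\\
$C_{\eff}$&$25/16$&1.561&1.547&1.491&1.432\\\hline
\end{tabular}
\end{table}

Table~\ref{tb:ex} uses the design of Section~\ref{sec:four}. Two groups share a slope, and a rare group holds a fraction $\theta$ of the information about it. As the size of that group tends to zero, $\rho$ times the slope variance under OSUMC tends to $\rho+1-\theta$ with weights and to $\rho/\theta$ without them. With the cap at three, it tends to
\[
\frac{\rho\{12\theta+\rho(1+\rho)(1-\theta)\}}{\{3\theta+\rho(1-\theta)\}^2}.
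\]
In this example the cap removes the large losses of unweighted estimation and keeps most of its large gain.

\begin{table}[H]\centering
\caption{Limits of $\rho V_{33}$ at $\rho=0.01$}\label{tb:ex}
\begin{tabular}{lcccc}\hline
$\theta$&$10^{-4}$&$10^{-3}$&$10^{-2}$&$10^{-1}$\\\hline
OSUMC, weighted&1.010&1.009&1.000&0.910\\
OSUMC, unweighted&100&10&1.000&0.100\\
Cap at three, unweighted&1.065&1.309&0.817&0.127\\
Information bound&0.995&0.914&0.504&0.092\\\hline
\end{tabular}
\end{table}

\section{CONCLUSION}\label{sec:concl}

We determined the worst-case efficiency of the unweighted estimator when its sampling probabilities are optimized. Explicit transformations of the probabilities attain the sharp constants against three benchmarks. One of these constants is also the exact threshold for polynomial-time approximation, unless $\mathrm{P}=\mathrm{NP}$.

The results concern correctly specified models and sampling with replacement. The losses come from repeated draws, so discarding repeats is preferable whenever it is feasible. Our extremal designs contain a rare group with high leverage. The sharp constants for more regular classes, such as log-concave covariates, remain open.

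\appendix
\begin{center}\LARGE Supplemental Material\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs and technical details}

We first record a representation that is used repeatedly. For a positive function $\lambda$ and $c\in\mathbb{R}^p$, let
\[
z=\lambda v^T\Phi[\lambda]^{-1}c,\qquad z_0=v^T\Phi^{-1}c .
\]
Then $\E(zv)=\E(z_0v)=c$, and
\begin{equation}\label{eq:rep}
c^TV_{\uw}(\lambda)c=\E\{z^2(1+1/\lambda)\},\qquad
c^TV_{\rw}(\lambda)c=\E\{z_0^2(1+1/\lambda)\}.
\end{equation}
Suppose $\E(z'v)=c$. In the inner product $\E(fg/\lambda)$, the difference $z'-z$ is orthogonal to the space $\{\lambda v^Ty:y\in\mathbb{R}^p\}$. Hence $z$ is the projection of $z'$ on this space, and $z$ minimizes $\E(z'^2/\lambda)$ among all such $z'$.

\subsection{Proof of Theorem \ref{th:clt}}

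We first verify \eqref{eq:L1} for Algorithm~\ref{alg}. Assumption~\ref{A2} and bounded convergence give $n^{-1}\sum_i|\varphi(\hat h_i/\tau)-\mu(X_i)|\xrightarrow{p}0$. Since $\varphi$ is monotone, the differences $\varphi(\hat h_i/\hat\tau)-\varphi(\hat h_i/\tau)$ have a common sign. Their mean absolute value is therefore $|r/n-n^{-1}\sum_i\varphi(\hat h_i/\tau)|=o_p(1)$, and \eqref{eq:L1} follows.

Given the full data and the pilot estimates, $(N_1,\dots,N_n)$ is multinomial, and each conditional moment of $N_i$ is bounded by a constant. We claim that for integrable $f$,
\begin{equation}\label{eq:lln}
\frac1n\sum_iN_if(X_i)\xrightarrow{p}\E(\mu f),\qquad
\frac1n\sum_iN_i^2f(X_i)\xrightarrow{p}\E\{(\mu+\mu^2)f\}.
\end{equation}
By the moment bound and truncation, we may take $f$ bounded. The conditional means of $N_i$ and $N_i^2$ are $r\pi_i$ and $r\pi_i+r(r-1)\pi_i^2$. Hence the conditional means of the two averages converge to the stated limits by \eqref{eq:L1}. The multinomial factorial moments show that, for $k\le2$ and $i\ne j$, the conditional covariance of $N_i^k$ and $N_j^k$ is $O(1/r)$ uniformly. The conditional variances of the averages are thus $O(1/n)$, which proves \eqref{eq:lln}.

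Let $\epsilon_i=Y_i-b'(X_i^T\beta_0)$ and $S_n=n^{-1/2}\sum_iN_i\epsilon_iX_i$. Given the covariates, the pilot estimates and the counts, the summands are independent and centered. By \eqref{eq:lln}, the conditional variance of $S_n$ tends to $\Phi[\mu+\mu^2]$. Put $W_i=|\epsilon_i|\|X_i\|$, so that $\E W_1^2=\tr\Phi$. If $N_iW_i>\eta\sqrt n$, then $N_i>n^{1/4}$ or $W_i>\eta n^{1/4}$. The expected Lindeberg sum is therefore at most a constant times
\[
n^{-1/4}\E W_1^2+\E\{W_1^2\,1(W_1>\eta n^{1/4})\}\to0 .
\]
The conditional central limit theorem gives $S_n\xrightarrow{d}N(0,\Phi[\mu+\mu^2])$.

For $\delta_n\to0$, Assumption~\ref{A1} and dominated convergence show that
\[
\E\Big\{\frac1n\sum_iN_i\sup_{\|\beta-\beta_0\|\le\delta_n}|b''(X_i^T\beta)-b''(X_i^T\beta_0)|\,\|X_i\|^2\Big\}\to0 .
\]
Together with \eqref{eq:lln}, this shows that the concave objective in \eqref{eq:uw} changes by $t^TS_n-t^T\Phi[\mu]t/2+o_p(1)$ between $\beta_0$ and $\beta_0+t/\sqrt n$, for each fixed $t$. For concave objectives, such an expansion implies that the maximizing $t$ equals $\Phi[\mu]^{-1}S_n+o_p(1)$ (Hjort and Pollard, 2011, Basic Corollary). The theorem follows. \qed

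\subsection{Proofs of the upper bounds}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:w}}]
Use \eqref{eq:rep} with the intensity $\mu$. Since $\E(zv)=\E(z_0v)=c$, we have $\E(zz_0)=\E z_0^2$ and $\E(zz_0/\mu)=\E(z^2/\mu)$. Let $\zeta_0=(\kappa+1)/(2\kappa)$, so that $\kappa(1-2\zeta_0)=-1$. Expanding the square gives
\begin{align*}
0&\le\E\{(\kappa/\mu-1)(z-\zeta_0z_0)^2\}\\
&=-\E(z^2/\mu)-\E z^2+2\zeta_0\E z_0^2+\zeta_0^2\E\{(\kappa/\mu-1)z_0^2\}.
\end{align*}
This is the claimed inequality in the direction $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:w}(a)}]
For $\varphi_{\rm cap}$, the relation $\rho=\E\mu\le\rho/\tau$ gives $\tau\le1$. Hence $3/\mu-1\le3/\lambda$, and Lemma~\ref{lm:w} with $\kappa=3$ gives the factor $4/3$.

For $\varphi_\rho$, write $\kappa=\kappa_\rho$. Jensen's inequality gives $\rho\le\kappa\rho/(\rho+\tau)$, so $\tau\le\kappa-\rho$. Hence $\kappa/\mu-1=\tau/\lambda\le(\kappa-\rho)/\lambda$. By \eqref{eq:kappa}, $(\kappa+1)^2(\kappa-\rho)/(4\kappa^2)=1+1/\kappa$, and Lemma~\ref{lm:w} gives the result.
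\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:eff}}]
Let $G=\Phi[\mu]$ and $H=\Phi[\mu+\mu^2]$. From $(G-tH)H^{-1}(G-tH)\ge0$ we obtain the standard bound $V_{\uw}(\mu)^{-1}=GH^{-1}G\ge2tG-t^2H$. For $t=2/(2K+1)$,
\[
2t\mu-t^2(\mu+\mu^2)=\frac{4K^2}{(2K+1)^2}\{1-(1-\mu/K)^2\}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:eff}(a)}]
Write $s=s_\bullet$ and $\mu=K\{1-s(\lambda)\}$. Since $s$ is convex, $s(0)=1$ and $s'(0)=-1/2$, we have
\[
K=\frac{\rho}{1-\E s(\lambda)}\ge\frac{\rho}{1-s(\rho)}\ge2 .
\]
Now apply Lemma~\ref{lm:eff}, noting that $1-\mu/K=s(\lambda)$.
\end{proof}

\subsection{Proofs of sharpness}

\subsubsection{A four-point design}\label{sec:four}

Fix $\theta,\varepsilon\in(0,1)$, and put $\nu=\theta/(1-\theta)$. A unit belongs to group $A$ with probability $\varepsilon$ and to group $B$ otherwise. Let $\sigma$ be an independent uniform sign. We consider the linear model with
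\[
X=(1,1_B,Z)^T,\qquad
Z=\sigma\sqrt{\theta/\varepsilon}\,1_A+\sigma\sqrt{(1-\theta)/(1-\varepsilon)}\,1_B .
\]
For an intensity $\lambda$, let $R=\E(1/\lambda\mid A)$ and $Q=\E(1/\lambda\mid B)$. Jensen's inequality gives
\begin{equation}\label{eq:Q}
Q\ge(1-\varepsilon)/\rho .
\end{equation}
Write $\alpha(\zeta)=1-(1-\theta)\zeta$, and define
\[
P(\zeta)=1+\frac{(1-\zeta)^2}{\nu}+\frac\zeta\rho,\qquad
F_1(\zeta)=\frac{\theta\zeta}{\rho\,\alpha(\zeta)},\qquad
F_2(\zeta)=\frac{\theta\zeta}\rho+(1-\theta)\zeta^2 .
\]

\begin{lemma}\label{lm:four}
For every intensity, $\zeta=R/\{(1-\theta)R+\theta Q\}$ lies in $(0,1/(1-\theta))$, and
\begin{align*}
V_{\uw,33}&=1+(1-\zeta)^2/\nu+Q\zeta\ \ge\ (1-\varepsilon)P(\zeta),\\
\varepsilon V_{\uw,11}&\ge(1-\varepsilon)[1+\min\{F_1(\zeta),F_2(\zeta)\}].
\end{align*}
\end{lemma}

\begin{proof}
Let $g_A=Z1_A/\theta$ and $g_B=Z1_B/(1-\theta)$. Then $\E(g_AX)=\E(g_BX)=e_3$, where $e_j$ is the $j$th coordinate vector. There are four support points, so the solutions of $\E(fX)=0$ are the multiples of $g=g_A-g_B$.

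For $c=e_3$, we have $z=\alpha g_A+(1-\alpha)g_B$, where $\alpha$ minimizes
\[
\E(z^2/\lambda)=\alpha^2R/\theta+(1-\alpha)^2Q/(1-\theta).
\]
The minimizer is $\alpha=\alpha(\zeta)$, the minimum is $Q\zeta$, and $\alpha R=\theta Q\zeta$. Moreover, $\E z^2$ equals
\begin{equation}\label{eq:l2}
\frac{\alpha^2}\theta+\frac{(1-\alpha)^2}{1-\theta}=1+\frac{(1-\zeta)^2}\nu .
\end{equation}
The first claim follows from \eqref{eq:rep} and \eqref{eq:Q}.

For $c=\sqrt\varepsilon e_1$, we have $z=1_A/\sqrt\varepsilon+tg$. With $D=\E(\sigma/\lambda\mid A)$,
\[
\E(z^2/\lambda)=R+\frac{2tD}{\sqrt\theta}+\frac{t^2R}{\theta(1-\alpha)},
\qquad
\E z^2=1+\frac{t^2}{\theta(1-\theta)} .
\]
The first expression is minimized by $t=-\sqrt\theta(1-\alpha)D/R$. Putting $d=(D/R)^2\in[0,1]$, we obtain
\[
\varepsilon V_{\uw,11}=1+(1-d)R+d\{\alpha R+(1-\theta)\zeta^2\}.
\]
The second claim follows from $\alpha R=\theta Q\zeta$ and \eqref{eq:Q}.
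\end{proof}

We will also use the intensity $\lambda^\circ$ that equals $\rho/\sqrt\varepsilon$ on $A$ and $\rho/(1+\sqrt\varepsilon)$ on $B$. It has $R\to0$ and $Q\to1/\rho$ as $\varepsilon\to0$.

\subsubsection{Proof of Theorem \ref{th:w}(b)}

Fix $\omega>0$ and rescale the covariates to $(1,1_B/\varepsilon,\sqrt{\varepsilon/\omega}\,Z)^T$. For either estimator, $\varepsilon$ times the trace in the rescaled model is $\varepsilon V_{11}+\varepsilon^3V_{22}+\omega V_{33}$, where the entries refer to the original model. By \eqref{eq:rep},
\[
\varepsilon V_{\rw,11}=1+R,\quad
V_{\rw,22}=\frac{1+R}\varepsilon+\frac{1+Q}{1-\varepsilon},\quad
V_{\rw,33}=1+\theta R+(1-\theta)Q .
\]
The intensity $\lambda^{\os}$ has weighted trace no larger than that of $\lambda^\circ$. In view of \eqref{eq:Q}, it must also have $R\to0$ and $Q\to1/\rho$ as $\varepsilon\to0$. Thus, in the rescaled model,
\begin{equation}\label{eq:wlim}
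\varepsilon\tr V_{\rw}(\lambda^{\os})\to1+\omega\{1+(1-\theta)/\rho\}.
\end{equation}
For this intensity $\zeta\to0$, so $V_{\uw,33}\to1/\theta$ by Lemma~\ref{lm:four}. Taking $\omega=1$ and $\theta$ small shows that the second supremum is infinite.

The first supremum is at most $C_{\rw}(\rho)$ by part (a). For the reverse inequality, put
\[
\kappa=\kappa_\rho,\qquad \theta=\frac{\rho(\kappa-1)}{4\kappa}<\frac14,\qquad \zeta_0=\frac{\kappa+1}{2\kappa}.
\]
Equation \eqref{eq:kappa} gives $\rho=\kappa(\kappa-3)/(\kappa+1)$. Hence $\alpha(\zeta_0)=(\kappa^2-1)/(8\kappa)$ and $\kappa-2\rho=3-4\theta$. Substitution yields
\begin{gather*}
P(\zeta_0)=\left(1+\frac1\kappa\right)\left(1+\frac{1-\theta}\rho\right),\qquad
P'(\zeta_0)=\frac{4\theta-3}\rho<0,\qquad F_1(\zeta_0)=\frac1\kappa,\\
F_1'(\zeta_0)=\frac{16\kappa}{(\kappa+1)(\kappa^2-1)}\le\frac9{2\kappa}\le\frac{9-\kappa}4=F_2'(\zeta_0).
\end{gather*}
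The last two inequalities hold because $3\le\kappa\le6$.

Let $T$ be the tangent line to $F_1$ at $\zeta_0$. We claim that $\min(F_1,F_2)\ge T$ on $(0,1/(1-\theta))$. Convexity gives $F_1\ge T$. Next,
\[
F_2-F_1=(1-\alpha)(\zeta-F_1),
\]
and $F_1(\zeta)/\zeta$ is increasing, with value $2/(\kappa+1)<1$ at $\zeta_0$. Therefore $F_2\ge F_1\ge T$ for $\zeta\le\zeta_0$. For $\zeta\ge\zeta_0$, the bound $F_2\ge T$ follows from the convexity of $F_2$ and the comparison of values and derivatives at $\zeta_0$.

Choose $\omega=F_1'(\zeta_0)/|P'(\zeta_0)|$. The convex function $1+T+\omega P$ is then minimized at $\zeta_0$. By Lemma~\ref{lm:four}, every intensity $\mu$ satisfies
\[
\varepsilon\tr V_{\uw}(\mu)\ge(1-\varepsilon)\left(1+\frac1\kappa\right)\left[1+\omega\left\{1+\frac{1-\theta}\rho\right\}\right]
\]
in the rescaled model. Comparing with \eqref{eq:wlim} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{th:eff}(b)}

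By part (a), it suffices to prove the lower bound. Let $K=\rho/\{1-s_\bullet(\rho)\}\ge2$ and $\psi=1-s_\bullet(\rho)^2=\rho(2K-\rho)/K^2$. By Lemma~\ref{lm:four}, every intensity has $V_{\uw,33}\ge(1-\varepsilon)P_*$, where
\[
P_*=\min_{\zeta\in\mathbb{R}}P(\zeta)=\frac{4\rho(1+\rho)-\nu}{4\rho^2}.
\]
The intensity $\lambda^\circ$ does not depend on $\sigma$, so as $\varepsilon\to0$,
\[
V_{\bullet,33}(\lambda^\circ)\to B_*:=\frac1{\theta+(1-\theta)\psi}=\frac{1+\nu}{\nu+\psi}.
\]
Choose $\theta$ so that $\nu=\rho(2K-1-2\rho)/K$, which is positive. Then
\begin{gather*}
4\rho(1+\rho)-\nu=\frac{\rho(1+2\rho)(2K+1)}K,\\
1+\nu=\frac{(1+2\rho)(K-\rho)}K,\qquad
\nu+\psi=\frac{\rho(2K+1)(K-\rho)}{K^2}.
\end{gather*}
Therefore
\begin{equation}\label{eq:gap}
P_*/B_*=(2K+1)^2/(4K^2)=C_\bullet(\rho).
\end{equation}
Finally, for each $\varepsilon$, multiply the covariate $Z$ by a small constant. This preserves the ratio of the third diagonal entries, and it makes that entry account for an arbitrarily large share of $\tr V_\bullet(\lambda^\circ)$. \qed

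\subsection{Proof of Theorem \ref{th:hard}}

Below, $\poly$ denotes a polynomial in the input length. It may depend on the fixed constants and may change from line to line.

\subsubsection{Proof of part (a)}

The function $F(\lambda)=\tr V_{\ow}(\lambda)$ is convex, because $t/(1+t)$ is concave and $G\mapsto\tr G^{-1}$ is convex and decreasing. Fix a small rational $\eta>0$. Replacing $\lambda$ by $(1-\eta)\lambda+\eta\rho$ multiplies $F$ by at most $1/(1-\eta)$, so we may impose $\lambda_i\ge\eta\rho$ at this cost. On the resulting simplex, $F$, $1/F$ and $\nabla F$ are bounded by $2^{\poly}$ and can be evaluated exactly. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver, 1988) thus finds, in polynomial time, a point $\lambda$ with $F(\lambda)\le(1+\eta)(1-\eta)^{-1}\inf F$.

Theorem~\ref{th:eff}(a) gives $\mu$ with $\tr V_{\uw}(\mu)\le C_{\ow}(\rho)F(\lambda)$, and $V_{\ow}\le V_{\uw}$ gives $\inf F\le\inf\tr V_{\uw}$. The $\mu_i$ are bounded away from zero, so rounding them to polynomially many bits costs at most another factor $1+\eta$. \qed

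\subsubsection{Proof of part (b)}

We use the following theorem of Guruswami and Raghavendra (2009).

\begin{lemma}\label{lm:GR}
For every fixed $\delta\in(0,1/2)$, given linear equations $a_j^Tx=\xi_j$, $j=1,\dots,k$, with integer coefficients, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[] {\rm YES:} some $x$ satisfies at least a fraction $1-\delta$ of the equations;
\item[] {\rm NO:} no real $x$ satisfies more than a fraction $\delta$ of the equations.
\end{itemize}
\end{lemma}

\paragraph{Preparing the system.}
Take $1/\delta$ to be an integer. Delete dependent columns, so that the $a_j$ span their space. Then replace each equation by its multiples by $1,2,\dots,1/\delta$. Both cases are preserved. In the NO case, no pair $(x_0,x)$ now satisfies more than a fraction $\delta$ of the equations $x_0+a_j^Tx=\xi_j$. Indeed, if $x_0\ne0$, at most one multiple of each original equation can hold.

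If a set of these equations is inconsistent, Cramer's rule gives integer multipliers of size at most $2^{\poly}$ that combine the left sides to zero and the right sides to a nonzero integer. Some residual in that set is then at least $2^{-\poly}$. Hence there is a computable $\Delta=2^{-\poly}$ such that, in the NO case, for every $(x_0,x)$,
\begin{equation}\label{eq:sep}
|\xi_j-x_0-a_j^Tx|\ge\Delta\quad\text{for all but a fraction $\delta$ of the indices }j.
\end{equation}

\paragraph{The design.}
Use $A,B,\sigma,Z$ from Section~\ref{sec:four}, and define $P_*$ and $B_*$ as above with $\psi=\rho/(1+\rho)$. By \eqref{eq:gap} and continuity, we can fix $\theta$ with $P_*>CB_*$ and with $\sqrt\theta$ and $\sqrt{1-\theta}$ rational. Let $\varepsilon$ be small, with $\sqrt\varepsilon$ and $\sqrt{1-\varepsilon}$ rational. These choices are possible because rational points are dense in the unit circle. Put
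\[
\gamma=\theta B_*\in(0,1),\qquad M=1/(\Delta\delta^2\sqrt\varepsilon).
\]
Give each unit an independent uniform index $j$, and set
\[
X=\bigl(1,\ 1_B,\ Z,\ Z(1_A-\gamma)+M\xi_j1_A,\ a_j^T1_A\bigr)^T .
\]
This is the empirical distribution of $O(k)$ rational rows.

Write coefficient vectors as $y=(y_1,\dots,y_4,y_5^T)^T$. The design has full rank. If $X^Ty=0$, the part that is odd in $\sigma$ gives $y_3=y_4=0$. Comparing two multiples of one equation gives $y_1=0$, and then $y_5=0$ and $y_2=0$.

We now bound $J=V_{\uw,33}$ in the two cases. The terms $o(1)$ tend to zero as $\delta,\varepsilon\to0$, uniformly over the system of equations.

\paragraph{The NO case.}
We show that every intensity has $J\ge P_*-o(1)$. We may assume $J\le P_*$. Let $y=\Phi[\lambda]^{-1}e_3$, $\ell=X^Ty$ and $z=\lambda\ell$. Then
\[
J=\E z^2+\E|z\ell|,\qquad \E|z\ell|=\E(z\ell)=y_3 .
\]
Since $\E(z1_B)=0$ and $B$ has two support points, $z=\zeta Z$ on $B$ for some real $\zeta$. Since $\E(zZ)=1$, we have $\E(zZ1_A)=\alpha(\zeta)$. The Cauchy--Schwarz inequality on $A$ and \eqref{eq:l2} give $\E z^2\ge1+(1-\zeta)^2/\nu$. On $B$,
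\[
\zeta Z/\lambda=\ell=y_1+y_2+(y_3-\gamma y_4)Z .
\]
Multiplying by $\sigma$ and averaging gives $y_3=\zeta Q+\gamma y_4$.

Suppose first that $|y_4|\le\delta$. Then $y_3\ge(1-\varepsilon)\zeta/\rho-\delta$. This follows from \eqref{eq:Q} if $\zeta\ge0$, and from $y_3\ge0$ otherwise. Thus $J\ge(1-\varepsilon)P(\zeta)-\delta\ge P_*-o(1)$.

Suppose next that $|y_4|>\delta$. On $A$ we can write $\ell=My_4(\xi_j-x_0-a_j^Tx)$, where $x=-y_5/(My_4)$ and $x_0$ depends only on $\sigma$. Apply \eqref{eq:sep} for each sign. It shows that $|\ell|\ge1/(\delta\sqrt\varepsilon)$ on $A\setminus A_0$, for a set $A_0\subset A$ of conditional probability at most $\delta$. Hence
\[
|\alpha(\zeta)|\le\{\E z^2\,\E(Z^21_{A_0})\}^{1/2}+\sqrt{\theta/\varepsilon}\;\delta\sqrt\varepsilon\;\E|z\ell|
\le\sqrt{\delta P_*}+\delta P_*=o(1).
\]
So $\zeta=1/(1-\theta)+o(1)$. The contribution of $B$ alone to \eqref{eq:rep} now gives
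\[
J\ge(1-\theta)\zeta^2(1+Q)\ge\frac{1+1/\rho}{1-\theta}-o(1)
=P\Big(\frac1{1-\theta}\Big)-o(1)\ge P_*-o(1).
\]

\paragraph{The YES case.}
Let $x$ satisfy a fraction $q\ge1-\delta$ of the equations. By Cramer's rule, $x$ can be taken rational with polynomial bit length. Let $A_1\subset A$ consist of the units whose equations are satisfied. Take $\lambda=\lambda^\circ$ on $A_1\cup B$, and $\lambda=\eta\le\rho$ on $A\setminus A_1$. Then $\E\lambda\le\rho$, which suffices by Remark~\ref{rm:wlog}. Define
\[
z^\circ=\frac{\gamma}{\theta q}Z1_{A_1}+\frac{1-\gamma}{1-\theta}Z1_B .
\]
This function is odd in $\sigma$, with $\E(z^\circ Z)=1$ and $\E(z^\circ Z1_A)=\gamma$. Therefore $\E(z^\circ X)=e_3$. Also,
\[
\E\{(z^\circ)^2(1+1/\lambda)\}=\frac{\gamma^2}\theta+\frac{(1-\gamma)^2}{(1-\theta)\psi}+o(1)=B_*+o(1).
\]
On $A_1\cup B$, the fourth covariate minus $Ma_j^Tx1_A$ equals $Z(1_A-\gamma)$. Thus $z^\circ/\lambda$ agrees there with $X^Ty^\circ$, for a vector $y^\circ$ that has polynomial bit length and does not depend on $\eta$. Let $z$ be the function in \eqref{eq:rep} for $c=e_3$. The projection property gives
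\[
\E\{(z-z^\circ)^2/\lambda\}\le\E\{(\lambda X^Ty^\circ-z^\circ)^2/\lambda\}\le\eta\,\E(X^Ty^\circ)^2 .
\]
Since $\lambda\le\rho/\sqrt\varepsilon$, a choice $\eta=2^{-\poly}$ gives $\E\{(z-z^\circ)^2(1+1/\lambda)\}\le\delta$. The triangle inequality yields $J\le B_*+o(1)$.

\paragraph{Passing to the trace.}
Fix $\delta$ and $\varepsilon$ so small that the lower bound in the NO case exceeds $C$ times the upper bound in the YES case. In the YES case, all the numbers have polynomial bit length. Hence the sum of the other diagonal entries of $V_{\uw}(\lambda)$ is at most $2^{\poly}$, a bound that depends only on the input length.

Multiply the third column of the design by $2^{-t}$. This multiplies $J$ by $4^t$ and leaves the other diagonal entries unchanged. For a sufficiently large $t=\poly$, the optimal traces in the two cases are therefore separated by a factor greater than $C$. By Remark~\ref{rm:wlog}, this holds over all sampling probabilities. Evaluating the trace at a $C$-approximation distinguishes the two cases, and Lemma~\ref{lm:GR} completes the proof. \qed

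\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.
\item Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Guruswami, V. and Raghavendra, P. (2009). Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. \emph{ACM Transactions on Computation Theory} 1(2).
\item Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\item Huber, P. J. (1975). Robustness and designs. In \emph{A Survey of Statistical Design and Linear Models}. North-Holland.
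\item Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
\item Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on algorithmic leveraging. \emph{Journal of Machine Learning Research} 16, 861--911.
\item Marcotte, P. (1986). Network design problem with congestion effects: a case of bilevel programming. \emph{Mathematical Programming} 34, 142--162.
\item Nikolov, A., Singh, M. and Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Mathematics of Operations Research} 47. arXiv:1802.08318.
\item Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. \emph{Journal of Statistical Planning and Inference} 212, 169--193.
\item Roughgarden, T. and Tardos, \'E. (2002). How bad is selfish routing? \emph{Journal of the ACM} 49, 236--259.
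\item Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. \emph{Journal of Machine Learning Research} 20(132), 1--59.
\item Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association} 113, 829--844.
\item Wang, J., Wang, H. and Xiong, S. (2022). Unweighted estimation based on optimal sample under measurement constraints. arXiv:2210.04079.
\item Wang, J., Zou, J. and Wang, H. (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588.
\item Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
\item Zhang, T., Ning, Y. and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. \emph{Journal of Computational and Graphical Statistics} 30, 106--114.
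\item Zhu, R., Ma, P., Mahoney, M. W. and Yu, B. (2015). Optimal subsampling approaches for large sample linear regression. arXiv:1509.05111.
\end{list}
\end{document}
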